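# Exact identification of individual shocks in heteroskedastic SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several shocks of a heteroskedastic structural vector autoregression (HSVAR) share the same variance shift, further restrictions are needed to separate them. Bacchiocchi, Bastianin, Kitagawa and Mirto characterize the zero restrictions that exactly identify all the shocks at once. This paper characterizes those that exactly identify any given shock or group of shocks. The condition is read from the pattern of restrictions, requires no parameter values, and contains their theorem as a special case. For restrictions compatible with every reduced form, we also show that a shock failing the condition has no nonzero point-identified one-standard-deviation impulse response. For unrestricted patterns of linear restrictions, deciding whether one shock is identified is hard for the universal theory of the reals.

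*Keywords*: heteroskedastic SVAR, eigenvalue multiplicity, partial identification, zero restrictions.

## I Introduction

A break in volatility identifies a structural shock when no other shock has the same relative variance shift. If $m$ shocks share a shift, they are determined only up to an $m\times m$ rotation. The multiplicity $m$ can be large, since all the shocks that the break leaves unaffected have a shift of one.

Bacchiocchi, Bastianin, Kitagawa and Mirto (2024), henceforth BBKM, study how zero restrictions remove this indeterminacy. Let $f_j$ be the number of restrictions on the $j$-th of the $m$ shocks, and maintain that $f_j\le m-j$. Their main identification result, Theorem 2, says that the whole model is exactly identified if and only if, in every eigenspace, $f_j=m-j$ for all $j$ and the restrictions are non-redundant. Most applications, however, concern one or two shocks. If even one restriction is missing, that theorem does not say which shocks or impulse responses remain identified.

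Our main result, Theorem 2 below, answers this question. One pass through the restrictions divides the shocks into *blocks*, and a group of shocks is exactly identified if and only if the bound holds and the group is a union of blocks. In particular, a single shock must form a block by itself. The blocks depend on which restrictions the shocks have in common, so the counts $f_j$ alone do not decide the matter. The bound becomes part of the conclusion, and non-redundancy need not be checked.

The theorem also covers individual responses. If a shock shares its block with another, each one-standard-deviation response to it is either zero at all admissible rotations or ranges over a set containing an interval. Sign restrictions that hold strictly at some admissible rotation do not change this.

We then ask whether a comparable criterion exists for restrictions that violate the bound, as many non-recursive schemes do. Theorem 3 shows that for general linear restrictions the problem is $\forall\mathbb R$-hard, even without over-identifying equalities.

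Section I.1 reviews earlier work. Section II sets out the model and the identification results, and Section III gives the hardness result. Section IV contains examples and Section V concludes. The proofs are in two appendices.

### I.1 Related literature

Identification through heteroskedasticity is developed in Sentana and Fiorentini (2001), Rigobon (2003) and Lanne and Lütkepohl (2008). Milunovich (2026) collects the results on which shocks are identified by variances alone. We study the rotation that those results leave free.

For homoskedastic SVARs, Rubio-Ramírez, Waggoner and Zha (2010), henceforth RWZ, give a counting rule for the whole system in their Theorem 7. Bacchiocchi and Kitagawa (2021) introduce the non-redundancy condition. Kocięcki (2013) and Bacchiocchi and Kitagawa (2022) consider over-identified and locally identified systems, and Arefiev (2016) gives graphical versions of rank conditions.

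The closest results on subsets of shocks are sufficient conditions. Theorem 2 of RWZ is a sufficient rank condition for one equation. Keating (1996) and Christiano, Eichenbaum and Evans (1999) show that block-recursive schemes identify a shock placed between two blocks. Read (2022, Section 6.2) observes that $t$ columns sharing $n-t$ restrictions span an identified subspace, and the sufficiency half of our criterion iterates this observation. Yang and Zha (2026) obtain a necessary and sufficient condition for an equation tied to an external instrument, in the absence of other restrictions. To our knowledge, the necessity of the block criterion, the dichotomy for impulse responses and the hardness result are new.

The bound $f_j\le m-j$ and the column-by-column construction of admissible rotations are standard in set-identified SVARs (Arias, Rubio-Ramírez and Waggoner, 2018; Giacomini and Kitagawa, 2021). We use that construction in polynomial form, an idea familiar from orthogonal representations of graphs (Lovász, Saks and Schrijver, 1989).

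## II HSVARs: definitions and identification of individual shocks

### II.1 Econometric framework

Consider the $n$-variable model
$$A_0y_t=A_+x_t+\varepsilon_t, \tag{1}$$
where $x_t$ contains a constant and lags of $y_t$. The shocks are Gaussian, with diagonal covariance matrix $\Lambda_1$ before a known break and $\Lambda_2$ after it. Put $C=A_0^{-1}\Lambda_1^{1/2}$ and $\Lambda=\Lambda_1^{-1}\Lambda_2$. The reduced form is $\phi=(B,\Omega_1,\Omega_2)$, with
$$B=A_0^{-1}A_+,\qquad \Omega_1=CC',\qquad \Omega_2=C\Lambda C'. \tag{2}$$

As in BBKM, the multiplicities and the assignment of shocks to the ranked shifts are given. Thus $\Lambda=\operatorname{diag}(\lambda^1I_{m_1},\dots,\lambda^kI_{m_k})$ with $\lambda^1>\dots>\lambda^k>0$. Let $\Theta$ be the open set of parameters $\theta=(B,C,\lambda^1,\dots,\lambda^k)$ with $C$ invertible, and partition $C=(C^1,\dots,C^k)$ accordingly.

By (2), the points observationally equivalent to $\theta$ are obtained by replacing each $C^i$ with $C^iQ^i$, where $Q^i$ belongs to the orthogonal group $\mathcal O(m_i)$. A statement holds for *almost every* $\phi$ if the exceptional reduced forms are generated by a Lebesgue-null subset of $\Theta$.

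Fix an eigenspace $i$, write $m=m_i$, and number its shocks $1,\dots,m$. The restrictions concern an $N\times m$ matrix $X(\theta)$ and take the form
$$R_jX(\theta)e_j=0,\qquad j=1,\dots,m.$$
Here $R_j$ is a known $f_j\times N$ matrix of full row rank, with row space $\mathcal R_j$. We order the shocks so that $f_1\ge\dots\ge f_m$. In each eigenspace we maintain the following version of the admissibility and strong regularity conditions of RWZ.

**Assumption 1.** The map $X$ is defined and continuously differentiable on an open subset of $\Theta$ that has full measure and is closed under observational equivalence. Replacing each $C^h$ with $C^hQ^h$ replaces $X$ with $XQ^i$. The derivative of $X$ has rank $Nm$, and its image is dense.

The zero restrictions on $A_0$ considered by BBKM satisfy Assumption 1: take for $X$ the relevant columns of $(C^{-1})'$. With the columns of $(C^{-1},C^{-1}B)'$ one also covers lag exclusions and calibrated coefficients. Restrictions on impact and long-run responses are covered as well. The example of Bacchiocchi and Kitagawa (2021), which stacks $A_0$ and its inverse, is excluded because its derivative lacks full row rank.

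Given $\phi$, choose any $\theta$ that generates it and put $X=X(\theta)$. The *admissible set* of the eigenspace is
$$\mathcal Q(X)=\{Q=(q_1,\dots,q_m)\in\mathcal O(m):R_jXq_j=0\text{ for all }j\}. \tag{3}$$
Another choice of $\theta$ multiplies this set on the left by an orthogonal matrix, which affects none of our statements. The admissible set of the whole model is the product of these sets over the eigenspaces.

Every response to a one-standard-deviation shock $j$ has the form $c'q_j$, where $c$ does not depend on $Q$. So do the standardized coefficients of equation $j$ and the realizations of the standardized shock. For a group $J\subseteq\{1,\dots,m\}$, define
$$\Pi_J(Q)=\sum_{j\in J}q_jq_j'.$$
This projector determines the contribution of the group to variance and historical decompositions. When $J=\{j\}$, it determines $q_j$ up to sign.

**Definition 1 (Exact identification of a group of shocks).** The group $J$ is *exactly identified* if, for almost every $\phi$, the admissible set of the model is non-empty and $\Pi_J$ is constant on $\mathcal Q(X)$.

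Sign restrictions, including the normalization, select a subset of $\mathcal Q(X)$. We call them *slack* at $\phi$ if this subset has non-empty interior relative to $\mathcal Q(X)$. Finitely many continuous inequalities are slack whenever some admissible $Q$ satisfies them strictly. This is our counterpart of the requirement in BBKM that sign restrictions do not isolate boundary solutions.

### II.2 Preliminary results on the admissible set

The first result interprets the bound maintained by BBKM. For $m=n$ it goes back to the analysis of exact identification in RWZ.

**Proposition 1 (Existence).** *The set $\mathcal Q(X)$ is non-empty for almost every $\phi$ if and only if*
$$f_j\le m-j,\qquad j=1,\dots,m. \tag{4}$$
*Under (4), for every $X$, any orthonormal vectors $q_1,\dots,q_t$ that satisfy their own restrictions extend to an element of $\mathcal Q(X)$.*

*Proof.* See Appendix A. ∎

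Following BBKM, the restrictions are *non-redundant* at $Q$ if, for every $j$, the rows of $R_jX$ together with $q_1',\dots,q_{j-1}'$ are linearly independent.

**Theorem 1 (Shape of the admissible set).** *Under Assumption 1 and (4), the following hold for almost every $\phi$.*

1. *The set $\mathcal Q(X)$ is a compact real-analytic manifold of dimension $d=\sum_j(m-j-f_j)$. The restrictions are non-redundant on a dense open subset of it.*
2. *Any two connected components of $\mathcal Q(X)$ differ by a change of column signs.*
3. *Let $\eta$ be a real-analytic function on $\mathcal Q(X)$ that is invariant to column signs. Its range is a compact interval. If it is constant on a non-empty open subset, it is constant everywhere.*

*Proof.* See Appendix A. ∎

Under (4), local and global identification therefore coincide for each such function, even when the model as a whole is only set-identified.

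### II.3 Identification of individual shocks with proportional volatility shifts

**Definition 2 (Cuts and blocks).** Declare $0$ to be a cut. For $t=1,\dots,m$ in turn, let $s$ be the largest cut below $t$. Then $t$ is a *cut* if
$$f_t=m-t\qquad\text{and}\qquad \mathcal R_t\subseteq\mathcal R_l\quad\text{for all }s<l\le t. \tag{5}$$
If $s<t$ are consecutive cuts, the set $\{s+1,\dots,t\}$ is a *block*.

For zero restrictions, (5) says that shock $t$ has $m-t$ zeros and that every shock since the previous cut has those zeros too. Under (4) we have $f_m=0$, so $m$ is a cut and the blocks partition the shocks.

**Theorem 2 (Eigenvalue multiplicity and identification of individual shocks).** *Let Assumption 1 hold.*

1. *A group $J$ is exactly identified if and only if (4) holds in every eigenspace and $J$ is a union of blocks. For $J=\{j\}$, the latter means that both $j-1$ and $j$ are cuts.*

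*Under (4), moreover, the following hold for almost every $\phi$ and all sign restrictions that are slack at $\phi$.*

2. *If $J$ is not a union of blocks, the identified set of $\Pi_J$ contains a continuum.*
3. *If $\{j\}$ is not a block, then for every $c\in\mathbb R^m$ either $c'q_j=0$ on all of $\mathcal Q(X)$, or the identified set of $c'q_j$ contains an interval of positive length.*

*Proof.* See Appendix A. ∎

The exceptional set in part 3 does not depend on $c$. The statement thus covers all variables, all horizons and all linear combinations of responses to the shock at once.

**Remark 1.** Every block is a singleton if and only if $f_j=m-j$ for all $j$. In that case $d=0$, and Theorem 1 gives non-redundancy at every admissible $Q$ for almost every $\phi$. This recovers Theorem 2 of BBKM and shows that its non-redundancy condition is automatic under Assumption 1. For $m=n$, it is the counting rule of RWZ.

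**Remark 2.** If shock $j$ is exactly identified, then $f_j=m-j$ and $f_l\ge m-j+1$ for $l<j$. The eigenspace therefore carries at least $j(m-j+1)-1$ restrictions. This number is attained when the first $j-1$ shocks share $m-j+1$ restrictions and the shocks after $j$ have none.

## III Identification of one shock when the bound fails

If (4) fails, the restrictions rule out an open set of reduced forms. A shock may still be identified on the reduced forms that remain. Consider a single eigenspace, $m=n$, with $X=(C^{-1})'$, and let
$$\mathcal L=\{A=(a_1,\dots,a_m):R_ja_j=0\text{ for all }j\}. \tag{6}$$
The data reveal $\Sigma=AA'=\Omega_1^{-1}$. Call shock $j$ *generically identified* if, for Lebesgue-almost every $A\in\mathcal L$, each $\tilde A\in\mathcal L$ with $\tilde A\tilde A'=AA'$ has $\tilde a_j=\pm a_j$.

The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding a universally quantified sentence over the real numbers. It contains coNP.

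**Theorem 3 (Hardness).** *Given integer matrices $R_1,\dots,R_n$ and a designated shock, it is $\forall\mathbb R$-hard to decide whether that shock is generically identified. This remains true for instances in which $\{AA':A\in\mathcal L\}$ has non-empty interior and the shock is locally identified almost everywhere.*

*Proof.* See Appendix B. ∎

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no criterion that can be checked in randomized polynomial time extends Theorem 2 to all linear restrictions. This includes rank conditions of the usual kind, evaluated at a random parameter point. The reduction uses linear relations among the coefficients of an equation as well as zeros. We do not settle the complexity for pure zero patterns that violate (4).

## IV Illustrations

*Counts do not determine identification.* Table 1 considers five shocks with a common variance shift. Each entry lists the rows of $X$ that are set to zero for that shock.

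**Table 1: Zero restrictions and blocks for $m=5$**

| | Shock 1 | Shock 2 | Shock 3 | Shock 4 | Shock 5 | Blocks | Identified shocks |
|---|---|---|---|---|---|---|---|
| (a) | 1,2,3 | 1,2,3 | 4,5 | none | none | {1,2}, {3}, {4,5} | 3 |
| (b) | 1,2,3 | 1,2,4 | 4,5 | none | none | {1,2,3,4,5} | none |
| (c) | 1,2,3 | 1,2,4 | 1,2 | none | none | {1,2,3}, {4,5} | none |
| (d) | 1,2,3 | 1,2,4 | 1,2 | 5 | none | {1,2,3}, {4}, {5} | 4, 5 |

All four schemes fail the condition of BBKM, and the first three have identical counts. In (a), every response to shock 3 is identified. Scheme (b) moves a single zero of a different shock, after which no nonzero response to shock 3 is identified.

*Ratios of responses.* Part 3 of Theorem 2 concerns shocks of one standard deviation, and does not extend to ratios. Let $m=4$, with zeros in rows $\{1,2\}$, $\{2,3\}$, $\{1\}$ and $\emptyset$. There is a single block. For $A=XQ$, however, $(AA')_{12}=a_{14}a_{24}$ and $(AA')_{13}=a_{14}a_{34}$, so $a_{24}/a_{34}$ is identified.

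*The role of the bound.* The pattern
$$A=\begin{pmatrix}*&0&0&*\\0&*&0&*\\0&0&*&*\\ *&*&*&*\end{pmatrix}$$
violates (4). With $\Sigma=AA'$, we have $a_{14}^2=\Sigma_{12}\Sigma_{13}/\Sigma_{23}$, and likewise for $a_{24}$ and $a_{34}$. Let $v$ be a unit vector annihilated by the first three rows. Then $A(I-2vv')$ is admissible and generically has a different $(4,4)$ entry. Thus shock 4 is not identified although three of its nonzero entries are, up to a common sign. Adding the restriction $a_{44}=0$ makes shock 4 generically identified without creating any positive cut.

## V Conclusion

This paper determines which shocks and groups of shocks are exactly identified in an HSVAR with repeated variance shifts. The answer is a block structure that can be read from the restrictions before estimation. For a shock that shares its block, only responses forced to be zero are point-identified. Under general linear restrictions the corresponding question is computationally hard. Pure zero patterns that violate (4), and restrictions outside Assumption 1, are left open.

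## References

Arefiev, N. (2016): "Graphical interpretations of rank conditions for identification of linear Gaussian models," HSE Working Paper BRP 124/EC/2016.

Arias, J. E., J. F. Rubio-Ramírez, and D. F. Waggoner (2018): "Inference based on structural vector autoregressions identified with sign and zero restrictions: Theory and applications," *Econometrica*, 86, 685–720.

Bacchiocchi, E., A. Bastianin, T. Kitagawa, and E. Mirto (2024): "Partially identified heteroskedastic SVARs," arXiv:2403.06879.

Bacchiocchi, E., and T. Kitagawa (2021): "A note on global identification in structural vector autoregressions," arXiv:2102.04048.

Bacchiocchi, E., and T. Kitagawa (2022): "Locally- but not globally-identified SVARs," University of Bologna Working Paper DSE 1171.

Chiantini, L., and C. Ciliberto (2002): "Weakly defective varieties," *Transactions of the American Mathematical Society*, 354, 151–178.

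Christiano, L. J., M. Eichenbaum, and C. L. Evans (1999): "Monetary policy shocks: What have we learned and to what end?" *Handbook of Macroeconomics*, 1A, 65–148.

Giacomini, R., and T. Kitagawa (2021): "Robust Bayesian inference for set-identified models," *Econometrica*, 89, 1519–1556.

Keating, J. W. (1996): "Structural information in recursive VAR orderings," *Journal of Economic Dynamics and Control*, 20, 1557–1580.

Kocięcki, A. (2013): "Further results on identification of structural VAR models," MPRA Paper 46536.

Lanne, M., and H. Lütkepohl (2008): "Identifying monetary policy shocks via changes in volatility," *Journal of Money, Credit and Banking*, 40, 1131–1149.

Lovász, L., M. Saks, and A. Schrijver (1989): "Orthogonal representations and connectivity of graphs," *Linear Algebra and its Applications*, 114/115, 439–454.

Matoušek, J. (2014): "Intersection graphs of segments and $\exists\mathbb R$," arXiv:1406.2636.

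Milunovich, G. (2026): "Identification through heteroskedasticity in one lemma: Partial identification, an eigenvalue construction, and a caution on rank tests," arXiv:2610.41361.

Mnëv, N. E. (1988): "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Mathematics*, 1346, 527–543.

Perfect, H. (1969): "A generalization of Rado's theorem on independent transversals," *Proceedings of the Cambridge Philosophical Society*, 66, 513–515.

Rado, R. (1942): "A theorem on independence relations," *Quarterly Journal of Mathematics*, 13, 83–89.

Read, M. (2022): "Algorithms for inference in SVARs identified with sign and zero restrictions," *Econometrics Journal*, 25, 699–718; arXiv:2109.10676.

Rigobon, R. (2003): "Identification through heteroskedasticity," *Review of Economics and Statistics*, 85, 777–792.

Rubio-Ramírez, J. F., D. F. Waggoner, and T. Zha (2010): "Structural vector autoregressions: Theory of identification and algorithms for inference," *Review of Economic Studies*, 77, 665–696.

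Sentana, E., and G. Fiorentini (2001): "Identification, estimation and testing of conditionally heteroskedastic factor models," *Journal of Econometrics*, 102, 143–164.

Shor, P. W. (1991): "Stretchability of pseudolines is NP-hard," in *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, 531–554.

Yang, Y., and T. Zha (2026): "Algorithm-driven SVARs: Navigating the wilderness of big data," arXiv:2608.05017.

## Appendix A Proofs of the results in Section II

The inverse image of a null set under a submersion is null. By Assumption 1, a statement proved for almost every $X\in\mathbb R^{N\times m}$ therefore holds for almost every $\phi$.

**Proof of Proposition 1.** Given the preceding columns, $q_j$ must satisfy $f_j+j-1$ homogeneous equations. Under (4) there are at most $m-1$ of them, so a unit solution exists.

Suppose instead that $f_t\ge r:=m-t+1$ for some $t$. Then $f_l\ge r$ for all $l\le t$, so a generic $X_0\in\mathbb R^{N\times r}$ makes all the matrices $R_lX_0$, $l\le t$, injective. At $X=(X_0,0)$, the first $r$ coordinates of $q_1,\dots,q_t$ must vanish. These $t$ orthonormal vectors would then lie in a space of dimension $t-1$, so $\mathcal Q(X)=\emptyset$.

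The set of $X$ with $\mathcal Q(X)=\emptyset$ is thus non-empty, and it is open because $\mathcal O(m)$ is compact. Since $X(\cdot)$ is continuous with dense image, its inverse image is non-empty and open. ∎

For the rest of this appendix, assume (4) and $m\ge2$; the case $m=1$ is immediate. Define $\mathcal L\subseteq\mathbb R^{N\times m}$ by (6). Call $A\in\mathcal L$ *generic* if both of the following hold.

- **(G1)** For every $i$, the vectors $R_ia_l$ with $l>i$ span $\mathbb R^{f_i}$.
- **(G2)** For every block $\{s+1,\dots,t\}$ and every $j$ with $s+1<j\le t$, the vectors $R_{s+1}a_l$ with $l>s+1$ and $l\ne j$ span $\mathbb R^{f_{s+1}}$.

**Lemma 1.** *The non-generic matrices form a proper algebraic subset of $\mathcal L$.*

*Proof.* We use the theorem of Rado (1942) in the form of Perfect (1969). Given finitely many subspaces $M_l\subseteq\mathbb R^f$, $l\in I$, one can choose one vector from each so as to span $\mathbb R^f$ if and only if
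$$\operatorname{codim}\sum_{l\in S}M_l\le|I\setminus S|\qquad\text{for all }S\subseteq I. \tag{7}$$

Each requirement in (G1) and (G2) fails on an algebraic set, so it suffices to satisfy each one separately. Take $M_l=R_i(\ker R_l)$ and put $\tau=\max(S\cup\{i\})$. A vector $\gamma$ is orthogonal to $M_l$ exactly when $R_i'\gamma\in\mathcal R_l$. Hence
$$\operatorname{codim}\sum_{l\in S}M_l=\dim\Big(\mathcal R_i\cap\bigcap_{l\in S}\mathcal R_l\Big)\le f_\tau\le m-\tau. \tag{8}$$

For (G1), $I=\{i+1,\dots,m\}$. The set $I\setminus S$ contains all $m-\tau$ indices above $\tau$, so (7) holds.

For (G2), $i=s+1$ and $I=\{s+2,\dots,m\}\setminus\{j\}$. If $j<\tau$, the same argument applies. If $j>\tau$, then $|I\setminus S|\ge m-\tau-1$, with equality only if $S\cup\{i\}=\{s+1,\dots,\tau\}$. A violation of (7) would require this equality, and also equality throughout (8). That would give $f_\tau=m-\tau$ and $\mathcal R_\tau\subseteq\mathcal R_l$ for $s<l\le\tau$. So $\tau$ would be a cut strictly between $s$ and $t$, a contradiction. ∎

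Call $Q\in\mathcal Q(X)$ generic if $A=XQ$ is generic. For such a $Q$, multiplying on the right by $Q$ and using (G1) shows that
$$\text{the rows of }R_iX\text{ together with }q_1',\dots,q_i'\text{ are linearly independent.} \tag{9}$$
For $s$ and $j$ as in (G2), there is also a vector $v\in\mathbb R^m$ with
$$R_{s+1}Av=0,\qquad v_1=\dots=v_{s+1}=0,\qquad v_j=1. \tag{10}$$

*A polynomial parametrization.* Let $H$ be a symmetric $m\times m$ matrix. Let $Z=(Z_1,\dots,Z_m)$, where $Z_j$ has size $(m-j-f_j)\times m$. Define $p_j=p_j(X,H,Z)$ recursively as the vector of signed maximal minors of the $(m-1)\times m$ matrix that stacks
$$R_jX,\qquad p_1'H,\dots,p_{j-1}'H,\qquad Z_j.$$
The vector $p_j$ is polynomial in $(X,H,Z)$. It lies in the kernel of the stacked matrix, and is nonzero exactly when that matrix has rank $m-1$. In particular,
$$R_jXp_j=0,\qquad p_l'Hp_j=0\quad(l<j). \tag{11}$$

We will use the following property.

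- **(P)** If the rows above $Z_j$ are independent and annihilate a vector $w\neq0$, then $Z_j$ can be chosen to make $p_j$ a nonzero multiple of $w$.

Indeed, it suffices to complete those rows to a basis of $w^\perp$. By (9) and (P), every generic $Q$ has a parameter $Z$ at which each $p_j(X,I,Z)$ is a nonzero multiple of $q_j$.

**Proof of Theorem 1.** *Part 1.* Consider the analytic map $\pi:\mathcal L\times\mathcal O(m)\to\mathbb R^{N\times m}$ given by $\pi(A,Q)=AQ'$. Its fibre over $X$ is $\{(XQ,Q):Q\in\mathcal Q(X)\}$, which is non-empty by Proposition 1. The dimensions of the domain and the target differ by $m(m-1)/2-\sum_jf_j=d$. By Sard's theorem, almost every $X$ is a regular value, and $\mathcal Q(X)$ is then a compact analytic manifold of pure dimension $d$.

By Lemma 1, the non-generic pairs $(A,Q)$ form a closed null set. Cover the open set where $\pi$ is a submersion by countably many charts in which $\pi$ is a coordinate projection. Fubini's theorem shows that, for almost every $X$, the non-generic pairs have measure zero in the fibre; when $d=0$, there are none. The generic $Q$ are therefore open and dense in $\mathcal Q(X)$, and they are non-redundant by (9).

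*Part 2.* Each component is open, so it contains a generic element. Let $Q^0$ and $Q^1$ be generic, with parameters $Z^0$ and $Z^1$. The vector $p_j(X,I,(1-u)Z^0+uZ^1)$ is polynomial in the scalar $u$, and is nonzero at $u=0$ and $u=1$. Divide it by the greatest common divisor of its entries. The resulting vectors vanish nowhere and still satisfy (11). Scaling them to unit length gives a continuous path in $\mathcal Q(X)$ whose endpoints are $Q^0$ and $Q^1$ up to column signs.

*Part 3.* By part 2, $\eta$ has the same range on every component, and each component is compact and connected. If $\eta$ is constant on a non-empty open set, analyticity makes it constant on one component, and hence on all. ∎

**Proof of Theorem 2.** Proposition 1 shows that (4) in every eigenspace is equivalent to the non-emptiness required in Definition 1. Assume it, and take $X$ as in the proof of Theorem 1.

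*Unions of blocks are identified.* We argue by induction over the blocks. Let $s<t$ be consecutive cuts, and suppose that $V=\operatorname{span}(q_1,\dots,q_s)$ is the same for all $Q\in\mathcal Q(X)$. Let $W$ be the sum of $V$ and the row space of $R_tX$. Applying (9) with $i=t$ at one generic $Q$ gives $\dim W=s+m-t$.

By (5), the columns $q_{s+1},\dots,q_t$ of every admissible $Q$ are orthogonal to $W$. They therefore span $W^\perp$, which has dimension $t-s$. The projector of the block is thus constant, and the induction continues.

*No other group is identified.* Suppose that $J$ splits the block $\{s+1,\dots,t\}$. Since $\Pi_{J^c}=I-\Pi_J$, we may assume that $s+1\notin J$ and that $j\in J$ for some $s+1<j\le t$. Take a generic $Q$ and a vector $v$ as in (10).

The vectors $q_1,\dots,q_s,Qv/\|v\|$ are orthonormal and satisfy the restrictions of the first $s+1$ shocks. By Proposition 1 they extend to some $\tilde Q\in\mathcal Q(X)$. Then
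$$\Pi_J(\tilde Q)Qv=0,\qquad\text{whereas}\qquad q_j'\Pi_J(Q)Qv=1.$$
So $\Pi_J$ is not constant, which completes part 1. By part 3 of Theorem 1, it is not constant on any non-empty connected open subset of $\mathcal Q(X)$. Slack sign restrictions retain such a subset, which proves part 2.

*Individual responses.* Let $j$ belong to a block $\{s+1,\dots,t\}$ with $t\ge s+2$. If $(c'q_j)^2$ is not constant on $\mathcal Q(X)$, part 3 of Theorem 1 yields the required interval. It remains to exclude, for almost every $X$ and all $c$ at once, that
$$(c'q_j)^2=\gamma>0\qquad\text{on all of }\mathcal Q(X). \tag{12}$$

Suppose first that $j=s+1$. Take a generic $Q$, and let $v$ satisfy (10) for the index $s+2$. By Proposition 1, every unit vector in the plane spanned by $q_{s+1}$ and $Qv$ is column $s+1$ of an admissible matrix. One of them is orthogonal to $c$, so (12) fails.

Now let $j>s+1$. The idea is to turn (12) into an algebraic identity and test it with an indefinite $H$. Put
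$$\rho(X,H,Z)=p_j'Hp_j.$$
Let $\mathcal S$ be the set of pairs $(X,H)$ for which $\rho(X,H,\cdot)$ is the square of a complex polynomial in $Z$. Since a generic $Q$ exists, all the vectors $p_l(X,I,Z)$ are nonzero for a dense set of $Z$. Normalizing them gives an admissible matrix. Hence (12) implies the identity $\rho(X,I,Z)=(c'p_j)^2/\gamma$, so $(X,I)\in\mathcal S$. We show that this holds only for a null set of $X$.

The set $\mathcal S$ is algebraic. Indeed, squaring defines a morphism between complex projective spaces of polynomials of bounded degree, and the image of a projective variety under a morphism is Zariski closed.

The set $\mathcal S$ is also invariant under $(X,H)\mapsto(XG,G'HG)$ for invertible $G$. Multiplying an $(m-1)\times m$ matrix on the right by $G$ multiplies its vector of signed minors by $(\det G)G^{-1}$. By induction, there are therefore integers $\kappa_l$ with
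$$p_l(XG,G'HG,ZG)=(\det G)^{\kappa_l}G^{-1}p_l(X,H,Z),$$
where $ZG=(Z_1G,\dots,Z_mG)$. Thus $\rho(XG,G'HG,ZG)$ is a nonzero constant multiple of $\rho(X,H,Z)$.

Suppose that $(X,I)\in\mathcal S$ for a set of $X$ of positive measure. Since $\mathcal S$ is algebraic, this holds for all $X$. By invariance, $\mathcal S$ then contains every $(X,H)$ with $H$ positive definite. These pairs form an open set, so $\mathcal S$ contains every pair.

We exhibit a pair outside $\mathcal S$. Let $X=A$ be a generic element of $\mathcal L$, take $v$ from (10), and put
$$H=I-Te_je_j',\qquad T>\|v\|^2.$$
Then $H$ is diagonal and nonsingular, with exactly one negative eigenvalue. Both $e_j'He_j$ and $v'Hv$ are negative.

By (G1) and (P), there is a $Z$ at which each $p_l$ is a nonzero multiple of $e_l$. At this $Z$ we have $\rho<0$. In particular, $p_j(A,H,\cdot)$ is not the zero polynomial.

Keep $Z_1,\dots,Z_s$, and use (P) to change $Z_{s+1}$ so that $p_{s+1}$ is a nonzero multiple of $v$. After a small perturbation of $Z$, we have both $p_{s+1}'Hp_{s+1}<0$ and $p_j\ne0$. The form $H$ is positive definite on the $H$-orthogonal complement of $p_{s+1}$, which contains $p_j$ by (11). At this $Z$ we have $\rho>0$.

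So $\rho(A,H,\cdot)$ changes sign. But if a real polynomial equals $(a+\mathrm ib)^2$ for real polynomials $a$ and $b$, then $ab=0$, and the polynomial is $a^2$ or $-b^2$. Hence $(A,H)\notin\mathcal S$. This contradiction proves part 3. ∎

## Appendix B Proof of Theorem 3

Notation in this appendix is local, and the shocks are not sorted by their numbers of restrictions. The designated shock is the first.

Deciding that a finite system of strict quadratic inequalities $g_i(z)>0$ with integer coefficients has no real solution is $\forall\mathbb R$-hard. This follows from the $\exists\mathbb R$-completeness of realizability of simple planar order types (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Such a system is solvable if and only if
$$g=1-\sum_i\big(s_i^2g_i(z)-1\big)^2$$
takes a positive value, where the $s_i$ are new variables. The polynomial $g$ has degree at most eight. Rename all its variables $z_1,z_2,\dots$, and expand it into monomials as
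$$g=\sum_\mu\gamma_\mu z_{\mu(1)}\cdots z_{\mu(d_\mu)}.$$

We construct, in polynomial time, subspaces $L_l=\ker R_l$ such that shock 1 is generically identified if and only if $g\le0$ everywhere. Step 2 uses the classical Cayley–Bacharach property of the vertices of a cube. The limit in Step 6 is a tangential projection, as in Chiantini and Ciliberto (2002).

### Step 1. A quadratic map

Let $u$ collect variables $x,y,z_0,z_1,z_2,\dots$ and $y_{\mu,i}$ for $0\le i\le d_\mu$. Let $\psi^0(u)$ list the quadratic forms
$$z_0z_i\quad(i\ge0),\qquad z_0y_{\mu,0}-y^2,\qquad z_0y_{\mu,i}-z_{\mu(i)}y_{\mu,i-1}\quad(1\le i\le d_\mu).$$
Define
$$\psi(u)=\Big(\psi^0(u),\ xy,\ x^2+\sum_\mu\gamma_\mu z_0y_{\mu,d_\mu}\Big).$$

When $z_0\ne0$, the value of $\psi^0$ determines $\hat z=(z_i/z_0)_{i\ge1}$. Solving recursively for $z_0y_{\mu,i}$ shows that the last component of $\psi$ equals $x^2+g(\hat z)y^2$ plus a smooth function of $\psi^0$. Moreover, $(x,y,\psi^0)$ is a coordinate system on $\{z_0>0\}$. This gives three facts.

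- **(a)** The map $\psi$ is a submersion wherever $z_0\ne0$ and $x^2\ne g(\hat z)y^2$. Call such $u$ *regular*.
- **(b)** If $z_0xy\ne0$ and $\psi(\tilde u)=\psi(u)$, then $(\tilde y^2-y^2)\big(g(\hat z)\tilde y^2-x^2\big)=0$. In particular, $g(\hat z)\le0$ forces $\tilde y^2=y^2$.
- **(c)** If $g$ is positive somewhere, there are regular $u,\tilde u$ with $\psi(\tilde u)=\psi(u)$ and $\tilde y^2\ne y^2$.

For (c), take a regular $u$ with $z_0>0$ and $g(\hat z)>0$. Keep $\psi^0$ fixed and set $\tilde x=y\sqrt{g(\hat z)}$ and $\tilde y=x/\sqrt{g(\hat z)}$.

Write each component as $\psi_i(u)=\sum_\kappa\zeta_{i\kappa}(u)\eta_{i\kappa}(u)$, where each factor is an integer multiple of a variable. Let $E$ be a Euclidean space with a separate coordinate for each occurrence of a factor. Let $\iota(u)\in E$ list the values of the factors; the linear map $\iota$ is injective. The forms $G_i=\sum_\kappa\zeta_{i\kappa}\eta_{i\kappa}$ on $E$ satisfy $G_i(\iota(u))=\psi_i(u)$, and no coordinate occurs twice in them.

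Let $\mathcal E$ be the set of common zeros of the $G_i$ that have entries in $\{0,\pm1\}$ and at most four nonzero entries. It has polynomial size, and contains $0$ and all unit vectors.

Every quadratic form that vanishes on $\mathcal E$ is a combination of the $G_i$. Indeed, the unit vectors remove its square terms. Sums of two unit vectors remove all products other than the $\zeta_{i\kappa}\eta_{i\kappa}$. Vectors with entries $(1,1,1,-1)$ on two pairs from the same $G_i$ make the coefficients of those pairs equal.

### Step 2. A configuration of points

Let $\mathbb R^r=\mathbb R^3\oplus E$, with first three coordinates $\xi_1,\xi_2,\xi_3$. Let $p_1,\dots,p_M$ be the nonzero points $(\delta,e)$ such that $\delta\in\{0,1\}^3$, $e\in\mathcal E$, and $e=0$ whenever $\delta\in\{010,001,011\}$. For $p_l=(\delta,e)$, set $\ell_l=1$ if $\delta\ne0$ and $\ell_l=0$ otherwise. Define
$$T_i=\{l:\xi_i(p_l)=\ell_l\},\qquad i=1,2,3.$$
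These three sets cover all the indices.

**(F1)** *For each $i$, the points $p_l$ with $l\in T_i$ span $\mathbb R^r$.* They include the unit vectors of $E$ and all $(\delta,0)$ with $\delta_i=1$.

**(F2)** *A function of $l$ that is linear in $p_l$ on each $T_i$ is the sum of a linear function of $p_l$ and a multiple of $\ell_l$.* Subtract a linear function so that it vanishes on $T_1$. Only the points $010$, $001$ and $011$ remain. The vector identities $011-010=111-110$ in $T_2$ and $011-001=111-101$ in $T_3$ show that it takes one value on these three points. It is therefore a multiple of $\ell_l-\xi_1(p_l)$.

**(F3)** *If a quadratic form $\bar\omega$ satisfies $\bar\omega(p_l)=\kappa\ell_l$ for all $l$, then $\kappa=0$ and $\bar\omega$ is a combination of the $G_i$.* The alternating sum of a quadratic form over $\{0,1\}^3$ is zero, so $(-3+3-1)\kappa=0$. Hence $\bar\omega$ vanishes on the vertices of the cube, and so on $\mathbb R^3$. Its restriction to $E$ is a combination of the $G_i$ by Step 1. The points with $\delta_1=1$ and $e$ a unit vector remove the cross terms.

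The function $\ell_l$ is not linear in $p_l$, because $100+010=110$. We can therefore choose $\bar\nu_l\in\mathbb R^{M-r-1}$ so that
$$(p_l,\ell_l,\bar\nu_l),\quad l=1,\dots,M,\qquad\text{is a basis of }\mathbb R^M. \tag{13}$$
Put $D=M-r+2$ and $\nu_l=(0,0,\ell_l,\bar\nu_l)\in\mathbb R^D$.

### Step 3. The restrictions

Let $W=W_1\oplus W_2\oplus W_3$, where each $W_i$ is a copy of $\mathbb R^D$ with unit vectors $e_{ik}$ and coordinates $w_{ik}$. Put $w_k=w_{1k}+w_{2k}+w_{3k}$. Let $W_0\subset W$ be the $2D$-dimensional subspace on which all $w_k$ vanish.

The model has $n=r+3D=2+M+2D$ variables, with $\mathbb R^n=\mathbb R^3\oplus E\oplus W$. Its columns are restricted to
$$\begin{aligned}
L_1&=\operatorname{span}(e_{11},e_{13}),\\
L_2&=\{(y,0,0)+\iota(u)+ye_{21}+w:\ u\text{ arbitrary},\ w\in W_1\},\\
L_{2+l}&=\mathbb Rp_l\oplus\bigoplus_{i:\,l\in T_i}W_i\qquad(l=1,\dots,M),
\end{aligned}$$
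and the remaining $2D$ columns are restricted to $W$. In $L_2$, the scalar $y$ is the corresponding entry of $u$. Integer matrices $R_l$ with these kernels can be computed in polynomial time.

Define a reference point $A^*\in\mathcal L$ as follows. Take $a_1^*=e_{11}$ and $a_2^*=e_{12}$. Take $a_{2+l}^*=p_l+n_l$, where $n_l$ is the copy of $\nu_l$ in one $W_i$ with $l\in T_i$. Let the last $2D$ columns be a basis of $W_0$. By (13), the first $M+2$ columns form a basis modulo $W_0$, so $A^*$ is nonsingular.

### Step 4. Identification when $g\le0$

Assign colour $i$ to $\xi_i$ and to the coordinates of $W_i$. Assign colour 1 to the coordinates of $E$. For a symmetric matrix $\Sigma$, define $h(\Sigma)\in\mathbb R^n$ by taking, in each row of colour $i$, the entry of $\Sigma$ in column $\xi_i$. The map $h$ is linear, and $h(aa')$ is obtained by multiplying the colour-$i$ part of $a$ by $\xi_i(a)$. There are three cases.

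- For $a\in W$, we have $h(aa')=0$.
- For $a\in L_2$, we have $h(aa')=ya-y^2e_{21}$.
- For $a=\tau p_l+w\in L_{2+l}$, the colour-$i$ part can be nonzero only if $l\in T_i$. Hence $h(aa')=\tau\ell_la$.

Summing over the columns of $A\in\mathcal L$, with $\Sigma=AA'$, gives
$$h(\Sigma)+y^2e_{21}=Ab,\qquad b=(0,y,\tau_1\ell_1,\dots,\tau_M\ell_M,0,\dots,0)'.$$
If $A$ is nonsingular, then $A'\Sigma^{-1}A=I$. Therefore
$$a_1'\Sigma^{-1}\big(h(\Sigma)+y^2e_{21}\big)=0,\qquad a_1'\Sigma^{-1}a_1=1. \tag{14}$$

At $A^*$ we have $b_l=w_3(a_l^*)$ for every $l$. The linear form in the first equation of (14) is then $w_3$, which does not vanish on $L_1$. This form depends rationally on $A$, so it is nonzero on $L_1$ for almost every $A$. Since $\dim L_1=2$, equation (14) then determines $a_1$ up to sign from $\Sigma$ and $y^2$.

The forms $G_i$ vanish on every $L_l$ with $l\ne2$, so $\Sigma$ determines $\psi(u)$. If $g\le0$ everywhere, (b) shows that $\Sigma$ determines $y^2$ for almost every $A$. Shock 1 is then generically identified. For arbitrary $g$, (b) leaves at most two values of $y^2$, so shock 1 is locally identified almost everywhere.

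### Step 5. The tangent space of the other shocks

Let $\mathcal T$ be the span of the matrices $a_l^*v'+va_l^{*\prime}$ with $l\ge3$ and $v\in L_l$. Its annihilator consists of the symmetric bilinear forms $\omega$ with $\omega(a_l^*,L_l)=0$ for all $l\ge3$. We claim that the quadratic form of each such $\omega$ is a combination of
$$G_i,\qquad w_1^2,\quad w_1w_2,\quad w_2^2,\qquad w_kw_3-\sum_{i=1}^3\xi_iw_{ik}\quad(k=1,2). \tag{15}$$

The last $2D$ columns give $\omega(W_0,W)=0$. On $W$, the form $\omega$ is therefore a form $\omega_0$ in $(w_1,\dots,w_D)$. For $t\in\mathbb R^D$, let $t^{(i)}$ be its copy in $W_i$. Column $2+l$ gives
$$\omega(p_l,t^{(i)})=-\omega_0(\nu_l,t)\qquad(l\in T_i). \tag{16}$$

Thus $l\mapsto\omega_0(\nu_l,t)$ is linear in $p_l$ on each $T_i$. By (F2) and (13), $\omega_0(e_k,t)=0$ for all $k\ge4$ and all $t$. It follows that $\omega_0(\nu_l,t)=\ell_l\,\omega_0(e_3,t)$. Then (16) and (F1) give
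$$\omega(p,t^{(i)})=-\xi_i(p)\,\omega_0(e_3,t)\qquad\text{for all }p\in\mathbb R^r.$$

Finally, $\omega(p_l+n_l,p_l)=0$ and (16) give $\omega(p_l,p_l)=\ell_l\,\omega_0(e_3,e_3)$. By (F3), $\omega_0(e_3,e_3)=0$, and the restriction of $\omega$ to $\mathbb R^r$ is a combination of the $G_i$. Together these identities prove the claim.

Let $\Gamma$ be the linear map on symmetric matrices for which $\Gamma(aa')$ lists the values at $a$ of the forms (15). The claim says that
$$\ker\Gamma\subseteq\mathcal T. \tag{17}$$

### Step 6. Failure of identification when $g$ is positive somewhere

Write $v_1=\beta_1e_{11}+\beta_3e_{13}$. Let $v_2\in L_2$ have parameter $u$ and $W_1$-part $(\alpha_1-y,\ \alpha_2,\ \alpha_3+y,\ 0,\dots,0)$. Direct substitution gives
$$\Gamma(v_1v_1'+v_2v_2')=\big(\psi(u),\ \alpha_1^2+\beta_1^2,\ \alpha_1\alpha_2,\ \alpha_2^2,\ \alpha_1\alpha_3+\beta_1\beta_3+y^2,\ \alpha_2\alpha_3\big). \tag{18}$$
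For regular $u$, choose
$$(\alpha_1,\alpha_2,\alpha_3)=(0,1,0),\qquad \beta_1=1,\qquad \beta_3=-y^2. \tag{19}$$
The value of (18) is then $(\psi(u),1,0,1,0,0)$. The Jacobian of its last five components with respect to $(\beta_1,\alpha_1,\alpha_2,\beta_3,\alpha_3)$ is triangular, with diagonal $(2,1,2,1,1)$. By (a), the map (18) is a submersion at this point.

For $V=(v_1,\dots,v_n)\in\mathcal L$, define
$$F_\varepsilon(V)=v_1v_1'+v_2v_2'+\sum_{l\ge3}\big(a_l^*v_l'+v_la_l^{*\prime}+\varepsilon^2v_lv_l'\big).$$
For $\varepsilon>0$, the map $V\mapsto A=(\varepsilon v_1,\varepsilon v_2,a_3^*+\varepsilon^2v_3,\dots,a_n^*+\varepsilon^2v_n)$ is an affine bijection of $\mathcal L$, and
$$AA'=\sum_{l\ge3}a_l^*a_l^{*\prime}+\varepsilon^2F_\varepsilon(V). \tag{20}$$

By (17), $F_0$ is a submersion at every $V$ whose first two columns satisfy (19) with $u$ regular. The same holds for $F_\varepsilon$ at that $V$ when $\varepsilon$ is small. Hence $\{AA':A\in\mathcal L\}$ has non-empty interior, whatever $g$ may be.

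Now suppose that $g$ is positive somewhere. Take $u$ and $\tilde u$ from (c), and form $(v_1,v_2)$ and $(\tilde v_1,\tilde v_2)$ by (19). The two pairs give the same value of (18). The vectors $v_1$ and $\tilde v_1$ are not parallel, because $y^2\ne\tilde y^2$. By (17), the remaining columns can be chosen so that $F_0(V)=F_0(\tilde V)$.

Since $F_0$ is a submersion at $\tilde V$, the implicit function theorem applies. For all small $\varepsilon$ and all $U\in\mathcal L$ near $V$, it gives $\tilde U\in\mathcal L$ near $\tilde V$ with $F_\varepsilon(\tilde U)=F_\varepsilon(U)$. The first columns of $U$ and $\tilde U$ remain non-parallel. Fixing a small $\varepsilon>0$ and using (20), we obtain a non-empty open subset of $\mathcal L$ on which shock 1 is not identified.

Together with Step 4, this shows that shock 1 is generically identified if and only if $g\le0$ everywhere. ∎
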